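# Proportional Online Rounding and Learning Augmented Algorithms for Fault-Tolerant Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

Known online rounding algorithms for facility location place one facility near every ball of fractional mass at least $1/2$, however large that mass is. We ask whether every ball can receive as many nearby facilities as it has mass. We show that it can, with probability one, in any metric, for arbitrary opening costs, and at a constant-factor loss in expected cost. If each vertex receives its mass all at once, the algorithm need not see the costs. If masses grow over time, ignoring the costs forces a loss of $\Omega(\log\log n)$. For masses received at once, we also determine the price of preserving the marginals exactly: a ball of mass $M$ can be promised $(1-\varepsilon)M-\Theta(\sqrt{M\log(1/\varepsilon)})$ facilities, but never $M-o(M)$. As an application, we obtain learning-augmented algorithms for fault-tolerant facility location whose guarantees do not depend on the clients' requirements.

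## 1 Introduction

Facility location is a basic formulation of clustering. Its online version, in which an open facility can never be closed, goes back to Meyerson (2001). A modular way to solve it, especially with machine-learned advice (Almanza et al., 2021; Anand et al., 2022), is to maintain a fractional solution and round it as it evolves.

The paper *Online Rounding and Learning Augmented Algorithms for Facility Location*, cited here as [ORLA], supplies the rounding step. It loses $O(1)$ for uniform opening costs and $O(\log\log\Delta)$ in general, where $\Delta$ is the aspect ratio. Both bounds rest on *$\gamma$-consistency*: a ball of radius $R$ and mass at least $1/2$ has an open facility within $\gamma R$ of its center.

Consistency treats a ball of mass $1/2$ and a ball of mass $1000$ alike. The fractional solution asks for a thousand facilities in the second ball, and a consistent rounding may provide one. This suggests a question.

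> Can an online rounding give every ball as many nearby facilities as it has mass?

We call such a rounding *proportional*. It is what one needs when clients must connect to several distinct facilities, or when the facilities should represent the data. Independent sampling achieves it with high probability at a logarithmic loss, through a union bound over all balls.

**Our Contributions.** We answer the question affirmatively, with constant loss. In [ORLA], a vertex whose mass grows is replaced by co-located copies of fixed mass. We cannot do this, because two copies of a site are only one facility. The two settings turn out to be different.

- *Fixed masses.* We give a 3-proportional algorithm that opens each vertex with probability at most 12 times its mass (Theorem 3). It decides on each vertex at its arrival and never reads the costs. The stretch 3 is optimal.
- *Exact marginals.* For fixed masses, each vertex can be opened with probability exactly its mass, while every ball of mass $M$ surely gets $(1-\varepsilon)M-K\sqrt M$ nearby facilities. The optimal $K$ is $\Theta(\sqrt{\log(1/\varepsilon)})$ (Theorems 4 and 12).
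- *Growing masses.* In the full model of [ORLA], we give an 11-proportional algorithm with constant loss (Theorem 6). It must use the costs: otherwise the loss is $\Omega(\log\log n)$ on $n$ vertices (Theorem 13).
- *Fault tolerance.* We obtain constant-loss online rounding for fault-tolerant facility location with arbitrary requirements. With $k$ predictions per client, this gives $O(\log(k+1))$ consistency and $O(\log(n+1))$ robustness (Theorem 11).

The special case of unit requirements removes the $O(\log\log\Delta)$ factor of [ORLA].

Our algorithms sample vertices and then repair the sample. They track the whole distribution of their output and spend a small, fixed repair probability on the outcomes that are currently worst off. We show that a single outcome that shortchanges a ball would force all of this probability to be spent usefully for that ball, and the sample leaves too little to repair. No union bound over balls or scales is needed.

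**Other Related Work.** Offline, proportionality for all sets of small diameter is the axiom of Aziz et al. (2023). The construction of Ebadian and Micha (2024) gives exact marginals and constant stretch with a shortfall below one facility, which Theorem 12 shows to be impossible online. Kalayci and Micha (2026) select a sequence of panels from a given population, and Do et al. (2021) select committees online under quotas on prescribed features. Lossless online rounding has been studied for matchings (Buchbinder et al., 2023), and rounding with recourse for clustering (Buchbinder et al., 2025).

Offline rounding for fault-tolerant facility location is well developed (Byrka et al., 2010). The online problem was introduced by Markarian et al. (2020), whose metric bound depends on the requirement and on ratios between costs. We know of no earlier constant-loss online rounding for it.

We borrow several ideas. Serving the worst-off outcome resembles the farthest-color rule of Ko and Rubenstein (2005). Maintaining an explicit distribution is familiar from weighted paging (Bansal et al., 2012), and we keep its support small by the method of Koller and Megiddo (1994). Cost classes are as in Meyerson (2001). Theorem 13 is similar in spirit to the $\varepsilon$-net lower bounds of Pach and Tardos (2013).

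**Organization.** Section 2 sets up the model and tools. Sections 3 and 4 treat fixed and growing masses, and Section 5 gives the application. The appendices contain the fractional algorithm, the lower bounds and the running time analysis.

## 2 Preliminaries

**Online Rounding.** The input is a sequence of steps, chosen independently of the algorithm's coins. A step either reveals a vertex $v$, with its opening cost $c(v)\ge0$, its initial mass and its distances to earlier vertices, or raises the mass of one revealed vertex. After step $t$, the revealed set is $V_t$ and the masses are $y^t_v\in[0,1]$. Masses are *fixed* if they are never raised, and *growing* in general. The algorithm maintains sets of open vertices $F_1\subseteq F_2\subseteq\cdots$ with $F_t\subseteq V_t$. The other vertices are *closed*.

The algorithm has *loss* $\alpha$ if $\mathbb E[c(F_t)]\le\alpha\sum_v c(v)y^t_v$ for all inputs and all $t$. For an algorithm that never reads the costs, this is equivalent to $\Pr[v\in F_t]\le\alpha y^t_v$. It is *lossless* if $\Pr[v\in F_t]=y^t_v$ for all $t$ and all $v\in V_t$.

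**$\gamma$-Proportional Rounding.** Write $B^t(u,R)=\{v\in V_t:d(u,v)\le R\}$, $y^t(S)=\sum_{v\in S}y_v^t$, $z^+=\max\{z,0\}$ and $\langle z\rangle=\lfloor z+1/2\rfloor$. An algorithm is *$\gamma$-proportional* if, with probability one,
$$|F_t\cap B^t(u,\gamma R)|\ \ge\ \langle y^t(B^t(u,R))\rangle\qquad\text{for all } t,\ u\in V_t,\ R\ge0 .$$
Capping the right-hand side at 1 gives exactly $\gamma$-consistency.

In *fault-tolerant facility location*, a client at $u$ has an integer requirement $r\geq 1$ and pays its total distance to $r$ distinct open facilities. A fractional assignment satisfies $0\le x_v\le y_v^t$ and $\sum_v x_v=r$.

**Lemma 1.** *Under a $\gamma$-proportional algorithm, the total distance from $u$ to its $r$ nearest open facilities is at most $2\gamma\sum_v d(u,v)x_v$, for every fractional assignment $x$.*

*Proof.* If $r-\langle z\rangle=i\ge1$, then $r-z>i-1/2\ge i/2$. Hence $(r-\langle z\rangle)^+\le2(r-z)^+$. The total distance is therefore
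$$\gamma\int_0^\infty\big(r-|F_t\cap B^t(u,\gamma R)|\big)^+dR\ \le\ 2\gamma\int_0^\infty\big(r-x(B^t(u,R))\big)\,dR=2\gamma\sum_v d(u,v)x_v.\qquad\square$$

**Scenarios and Selection.** Our algorithms maintain a finite probability space. Its points, called *scenarios*, have positive probability, and each carries a full history of openings. Scenarios may be split but are never merged. The actual output follows one scenario, choosing a part with the conditional probability whenever that scenario splits. When analyzing time $t$, we regard all earlier events as sets of time-$t$ scenarios.

Given an event $E$, a score $D$ on scenarios and a budget $p$, the operation $\mathrm{Select}(E,D,p)$ takes scenarios of $E$ in non-increasing order of score. It stops at total probability $\min\{p,\Pr E\}$, splitting the last scenario if needed. We use one property.

> **(S)** If $\omega^*\in E$ is not selected, then the selected event has probability exactly $p$, and every selected scenario has score at least $D(\omega^*)$.

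**Sampling.** *Sampling at rate $a$ with independence $q$* maintains, for each vertex $v$, a growing event $A_v$ of probability $\min\{1,ay^t_v\}$ on which $v$ is opened. At every time these events are $q$-wise independent. Appendix C shows how to do this in polynomial time for fixed $q$.

**Lemma 2** (Bellare and Rompel, 1994)**.** *Let $q\ge4$ be even, and let $X$ be a sum of $q$-wise independent $[0,1]$-valued variables with $\mathbb EX=\mu$. For $A>0$,*
$$\Pr[|X-\mu|\ge A]\le 8\left(\frac{q\mu+q^2}{A^2}\right)^{q/2}.$$

## 3 The Cost-Oblivious Rounding Algorithm for Fixed Masses

For $S\subseteq V_t$, let $S^+$ be the set of vertices of $V_t$ within distance $\operatorname{diam}(S)$ of some member of $S$. If $S\subseteq B^t(u,R)$, then $S^+\subseteq B^t(u,3R)$. We prove two results.

**Theorem 3.** *For fixed masses, there is a polynomial-time 3-proportional algorithm with $\Pr[v\in F_t]\le12y_v$.*

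**Theorem 4.** *For fixed masses and $\varepsilon\in(0,1/2]$, there is a lossless algorithm that, with probability one, satisfies*
$$|F_t\cap S^+|\ge(1-\varepsilon)y(S)-K\sqrt{y(S)}\qquad\text{for all } t \text{ and } S\subseteq V_t,$$
*where $K=O(\sqrt{\log(1/\varepsilon)})$. It runs in polynomial time for fixed $\varepsilon$.*

**The Algorithm.** The parameters are $a$, $q$ and repair rates $\delta_1,\delta_2,\ldots\ge0$.

> **Algorithm 1.** When the $t$-th vertex $v$ arrives:
> 1. In each scenario, let $D_m$ be the distance from $v$ to its $m$-th nearest previously opened facility, or $\infty$ if there are fewer than $m$.
> 2. Sample $v$ at rate $a$ with independence $q$.
> 3. For each $m\le t$, open $v$ on $\mathrm{Select}(\text{all scenarios},D_m,\delta_my_v)$.

Thus $v$ is opened with probability at most $(a+\sum_m\delta_m)y_v$. The algorithm needs only each newcomer's ranking of the earlier vertices by distance.

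**Analysis.** Both theorems follow from the next lemma. Its proof remains valid if an arriving vertex is also opened in further scenarios.

**Lemma 5.** *Let $S\subseteq V_t$ and $m-1\le s\le t$, and let $X$ be the number of sampled vertices in $S\cap V_s$. Suppose that a scenario $\omega^*$ has $|F_t\cap S^+|<m$. Let $W$ be the set of vertices of $S\setminus V_s$ that are closed in $\omega^*$. Then*
$$\delta_m\,y(W)<\mathbb E(m-X)^+ .$$

*Proof.* Consider the $m$-th selection at the arrival of some $v\in W$. The scenario $\omega^*$ has score greater than $\operatorname{diam}(S)$ and is not selected. By (S), the selected event has probability $\delta_my_v$, and each selected scenario has score greater than $\operatorname{diam}(S)$. Such a scenario has fewer than $m$ open vertices in $S$, and it now gains one.

Hence any scenario is selected in this way for at most $(m-X)^+$ vertices of $W$. The scenario $\omega^*$ is selected for none, although $m-X(\omega^*)\ge1$. Taking expectations gives the strict inequality. $\square$

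*Proof of Theorem 3.* Open every vertex of mass at least $1/12$, and run Algorithm 1 on the other vertices only. Use $a=8$, $q=2$, $\delta_1=2$, and $\delta_m=3/(m+2)$ for $m=2,4,8,\dots$. All other rates are zero. Then $\sum_m\delta_m\le2+3(\frac14+\frac16+\frac1{10}+\frac18)<4$, which gives the marginal bound.

Fix a ball. Each vertex opened outright contributes one facility and at most one unit of mass. So let $S$ be the set of remaining vertices of the ball, and put $r=\langle y(S)\rangle$. It suffices to show that Algorithm 1 opens $r$ vertices of $S^+$. Suppose that it does not in a scenario $\omega^*$.

If $r=1$, Lemma 5 with $m=1$ and $s=0$ gives $2y(S)<1$, a contradiction.

If $r\ge2$, let $m$ be the power of two with $m/2<r\le m$. The mass of $S$ that is closed in $\omega^*$ is at least $r-\frac12-\frac{r-1}{12}\ge\frac12+\frac{11m}{24}$. Let $s$ be the first time with $y(S\cap V_s)\ge m/4$. Then $s\ge3m$ and $y(S\cap V_s)<\frac m4+\frac1{12}$. Therefore $y(W)\ge5(m+2)/24$, that is, $\delta_my(W)\ge5/8$.

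On the other hand, $\mu=\mathbb EX\ge2m$, and pairwise independence gives $\operatorname{Var}X\le\mu$. Since $z^+\le(z+b)^2/(4b)$ for $b>0$,
$$\mathbb E(m-X)^+\le\frac{\mathbb E(\mu-X)^2}{4(\mu-m)}\le\frac12 .$$
This contradicts Lemma 5. $\square$

*Proof of Theorem 4.* Let $q\geq 6$ be the least even integer with $2^q\ge2^{20}q^3\varepsilon^{-8}$, and put $K=2+\sqrt{8q}$. Run Algorithm 1 with $a=1-\varepsilon/2$ and $\delta_m=\varepsilon/(2m(m+1))$. As $a+\sum_m\delta_m=1$, we can open each arriving vertex in further scenarios to make its marginal exactly $y_v$.

Let $G(M)=(1-\varepsilon)M-K\sqrt M$. For $m\ge1$, let $\tau_m$ be the largest solution of $G(\tau_m)=m-1$, and put $\tau_0=\tau_1-3/2$. We have $\tau_1\ge K^2$, so $\tau_0\ge q$. On $[\tau_0,\infty)$, the function $G$ increases with slope below $1-\varepsilon$. Thus for all $m\ge1$,
$$\tau_m-\tau_{m-1}\ge1+\varepsilon\qquad\text{and}\qquad G(\tau_{m-1})\ge m-3 .$$
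We show by induction on $m$, for all $t$ and $S$, that $y(S)\ge\tau_m$ implies $|F_t\cap S^+|\ge m$ in every scenario. Taking $m=\lceil G(y(S))\rceil$, when this is positive, proves the theorem. The case $m=0$ is trivial.

Suppose that the statement fails for $m$ in a scenario $\omega^*$. Let $s$ be the first time at which $M:=y(S\cap V_s)\ge\tau_{m-1}$. By induction, $\omega^*$ has $m-1$ facilities in $(S\cap V_s)^+\subseteq S^+$ at time $s$. So all of $S\setminus V_s$ is closed in $\omega^*$, and $y(W)\ge\varepsilon$. Also $m\le G(M)+3\le M\le s$.

The mean of $X$ is $\mu=(1-\varepsilon/2)M$. We have $q\mu+q^2\le2qM$ and
$$\mu-(m-1)\ge\mu-G(M)-2\ge\sqrt M\left(\sqrt{8q}+\varepsilon\sqrt M/2\right).$$
By Lemma 2,
$$\Pr[X\le m-1]\le8\left(\frac{\sqrt{2q}}{\sqrt{8q}+\varepsilon\sqrt M/2}\right)^{q}\le 8\cdot2^{-(q-6)}\left(\frac{8q}{\varepsilon^2M}\right)^3\le\frac{\varepsilon^2}{4m^3}.$$
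Hence $\mathbb E(m-X)^+\le\varepsilon^2/(4m^2)\le\delta_m\,y(W)$, contradicting Lemma 5. $\square$

## 4 The Rounding Algorithm for Growing Masses

We now turn to the general model.

**Theorem 6.** *For growing masses and arbitrary opening costs, there is a polynomial-time 11-proportional online algorithm with loss at most $1300$.*

There is a new difficulty. A vertex of tiny mass may be opened on behalf of its neighbors and later have its own mass raised to 1. It then accounts only for itself, and the neighbors need another facility. The increase pays for a replacement, but only for one that is not much more expensive.

**The Algorithm.** A vertex is *heavy* if its mass is at least $1/64$ or its cost is zero, and *light* otherwise. This status is the same in all scenarios. Vertices of cost zero are opened on arrival and otherwise ignored. Every other vertex has the *class* $\mathrm{cl}(v)=\lceil\log_2c(v)\rceil$. By splitting steps, we assume that vertices arrive with mass zero.

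Replacements are made by *tokens*. A token is a pair $(p,j)$ of a vertex and a class. When it *shops* in a scenario, it opens the closed class-$j$ vertex nearest to $p$ and *holds* it, releasing any vertex it held before. If there is no such vertex, the token is discarded in that scenario. Ties in distance are broken by arrival order.

> **Algorithm 2.** When the mass of $v$ is raised by $\eta$:
> 1. Update the sampling of $v$, at rate 64 with independence 6.
> 2. If $v$ has just become heavy, do the following in every scenario. If a token holds $v$, let it shop again. Then, for each class $j\le\mathrm{cl}(v)$ occurring in $V_t$, create the token $(v,j)$ and let it shop.
> 3. If $v$ is still light, do the following for each class $j\le\mathrm{cl}(v)$, each $m\le|V_t|$ and each $\ell\le2m$. Let $x$ be the $\ell$-th nearest light class-$j$ vertex to $v$, if it exists. Open $x$ on
> $$\mathrm{Select}\big(\{x\text{ is closed}\},\,D_{j,m},\,64\eta/m^3\big).$$
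> Here $D_{j,m}$ is the distance from $v$ to its $2m$-th nearest open light vertex of class at least $j$, or $\infty$ if there are fewer. Events and scores refer to the start of the step.

Line 1 opens every heavy vertex in every scenario. Hence, after each step, distinct tokens hold distinct open light vertices.

**Analysis.** We first bound the cost.

**Lemma 7.** *Algorithm 2 has loss at most $1300$.*

*Proof.* We charge each step to the raised vertex $v$, using $\sum_{j\le\mathrm{cl}(v)}2^j\le4c(v)$. Line 1 costs at most $64c(v)y_v^t$ in expectation. Line 2 runs at most once for $v$, and then costs at most $6c(v)\le384c(v)y^t_v$. Line 3 costs at most $4c(v)y_v^t\sum_m2m\cdot64/m^3\le843c(v)y_v^t$ in expectation. $\square$

For proportionality, fix a time $t$ and a ball $B=B^t(u,R)$. Let $\lambda$ be the total mass of its light vertices, and put $m=\langle\lambda\rangle$. Heavy vertices are open and have mass at most 1. It therefore suffices to rule out the following.

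> **(∗)** In some scenario $\omega^*$, at most $m-1$ vertices of $B^t(u,11R)$ are open and light at time $t$.

Assume (∗), so $m\geq 1$. Let $W$ be the set of vertices of $B$ that are closed in $\omega^*$ at time $t$. They are light throughout, and
$$y^t(W)\ge m-\tfrac12-\tfrac{m-1}{64}\ge\tfrac m2 .$$
A *$W$-step* is a step $s\le t$ that raises a vertex of $W$. For such a step, let $j_s$ be the least class in $W\cap V_s$. Note that $j_s$ is non-increasing in $s$.

Let $Z$ be the set of vertices of $B^t(u,5R)$ that, at some $W$-step $s$, are present, light and of class at least $j_s$. The sets $W$ and $Z$ stay fixed when we consider other scenarios.

**Lemma 8.** *At time $t$, at most $m-1$ vertices of $Z$ are heavy, and at most $2m-2$ are open in $\omega^*$.*

*Proof.* Let $x$ belong to $Z$ because of step $s$, and suppose that $x$ is heavy at time $t$. It became heavy after step $s$, and the token $(x,j_s)$ was created then. The set $W\cap V_s$ contains a class-$j_s$ vertex. This vertex is within $6R$ of $x$ and stays closed in $\omega^*$. So in $\omega^*$ the token is never discarded, and at time $t$ it holds an open light vertex within $11R$ of $u$.

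By (∗), there are at most $m-1$ such $x$. Again by (∗), at most $m-1$ light vertices of $Z$ are open in $\omega^*$. $\square$

Let $s_0$ be the first step with $y^{s_0}(W)\ge m/4$. Then $|V_{s_0}|\ge16m$, so from then on line 3 includes our value of $m$.

**Lemma 9.** *At each $W$-step $s>s_0$, line 3 makes a selection with score $D_{j_s,m}$ for a class-$j_s$ vertex $x_s\in Z\cap B^t(u,3R)$ that is closed in $\omega^*$ at the start of the step. Moreover, $D_{j_s,m}(\omega^*)>4R$.*

*Proof.* Let $v\in W$ be the raised vertex, so $j_s\le\mathrm{cl}(v)$. List the light class-$j_s$ vertices by distance from $v$, and let $x_s$ be the first one that is closed in $\omega^*$. Some vertex of $W$ is on the list, so $d(v,x_s)\le2R$. Thus $x_s$ and its predecessors lie in $Z\cap B^t(u,3R)$. The predecessors are open in $\omega^*$, so by Lemma 8 the position of $x_s$ is at most $2m-1$.

Every light vertex of class at least $j_s$ within $4R$ of $v$ belongs to $Z$. Fewer than $2m$ of these are open in $\omega^*$, which gives the bound on the score. $\square$

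*Proof of Theorem 6.* By Lemma 7, it remains to refute (∗). Consider only the selections given by Lemma 9. Call a $W$-step $s>s_0$ *ordinary* if its selection does not take $\omega^*$. Let $P(\omega)$ be the number of ordinary steps whose selection takes $\omega$. We bound $\mathbb EP$ from both sides.

Each non-ordinary $W$-step after $s_0$ opens a new vertex of $Z$ in $\omega^*$, so there are at most $2m-2$ of them. Every $W$-step adds mass less than $1/64$. The ordinary steps therefore add mass at least
$$\frac m2-\left(\frac m4+\frac1{64}\right)-\frac{2m-2}{64}\ge\frac{7m}{32}.$$
By (S), each of their selections spends its entire budget, so
$$\mathbb EP\ge\frac{64}{m^3}\cdot\frac{7m}{32}=\frac{14}{m^2}.$$

For the upper bound, let $X$ be the number of vertices of $W$ sampled by the end of step $s_0$. Fix $\omega$ with $P\ge1$, and let $s$ be the last ordinary step that takes it. At the start of step $s$, the $X$ sampled vertices are open in $\omega$. So are the $P-1$ vertices $x_{s'}$ from the earlier ordinary steps $s'$ that took $\omega$. All of these are distinct, because $x_{s'}$ was closed in $\omega$ at the start of step $s'$.

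These $X+P-1$ vertices have class at least $j_s$ and lie within $4R$ of the vertex raised at step $s$. By Lemma 8, at most $m-1$ of them are heavy. By (S) and Lemma 9, $D_{j_s,m}(\omega)>4R$, so at most $2m-1$ are light. Hence $X+P\le3m-1$. It follows that $P\le3m\cdot\mathbf 1[X<3m]$ in every scenario.

Finally, $16m\le\mathbb EX\le16m+1$. Lemma 2 with $q=6$ and $A=13m$ gives
$$\mathbb EP\le3m\cdot8\left(\frac{138m}{169m^2}\right)^3<\frac{13.1}{m^2},$$
a contradiction. $\square$

## 5 Application to Learning-Augmented Fault-Tolerant Facility Location

By Lemma 1 and Theorem 6, any online fractional solution of fault-tolerant facility location can be rounded online with constant loss in both parts of the objective. The rounding need not know the clients or their requirements.

Now suppose that each client arrives with a requirement $r$ and $k$ suggestions, each a set of $r$ revealed vertices. It must be connected irrevocably to $r$ distinct open facilities. Let $\mathsf{dynamic}_t$ be the least cost of a solution that follows one suggestion for each client so far. Let $\mathsf{opt}_t$ be the least cost of a solution that connects each client to vertices revealed by its arrival. This is the usual optimum when the sites are known in advance. Put $n=|V_t|$.

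The fractional algorithm of Anand et al. (2022) adapts to this setting, as we verify in Appendix A.

**Theorem 10.** *There is an online fractional algorithm with cost at most*
$$5\min\{\ln(1+k/2)\,\mathsf{dynamic}_t,\ \ln(1+n/2)\,\mathsf{opt}_t\}.$$

**Theorem 11.** *For arbitrary opening costs and requirements, there is an online integral algorithm with expected cost $O(\min\{\log(k+1)\,\mathsf{dynamic}_t,\ \log(n+1)\,\mathsf{opt}_t\})$.*

*Proof.* When a client arrives, update the solution of Theorem 10 and pass its increments to Algorithm 2. Then connect the client to its $r$ nearest open facilities. Apply Theorem 6 and Lemma 1. $\square$

## Conclusions and Future Work

Online rounding can respect the full mass of every ball at constant loss. We have not optimized the constants. Two questions remain open here. Is the $\Omega(\log\log n)$ bound for cost-oblivious algorithms tight? And does the ratio $O(\log N/\log\log N)$ for $N$ clients with unit requirements (Fotakis, 2008) extend to arbitrary requirements?

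## A Proof of Theorem 10

We maintain values $\hat y_v\in[0,1/2]$, initially zero. For a new client at $u$ with requirement $r$ and suggestions $S_1,\dots,S_k$, we raise variables $x_v\le\hat y_v$ from zero until $\sum_vx_v=r/2$. The output is $(2\hat y,2x)$.

Call $v$ *saturated* if $x_v=1/2$. While the process runs, the number $h$ of saturated vertices is less than $r$. Write $S'$ for the unsaturated part of a set $S$. If $|S|=r$, then $|S'|\ge r-h$. With $V$ the current vertex set, define for unsaturated $v$
$$p_v=\frac1{|V|}+\frac1k\sum_{i:\,v\in S_i}\frac{r-h}{|S_i'|}.$$
If $x_v<\hat y_v$, raise $x_v$ at rate $(x_v+p_v)/d(u,v)$. Otherwise raise both $x_v$ and $\hat y_v$ at rate $(x_v+p_v)/(d(u,v)+c(v))$. Increases with a zero denominator are free and are performed instantly. The cost of $(\hat y,x)$ grows at rate
$$\sum_{v\in V'}(x_v+p_v)\le\frac{r-h}2+1+(r-h)\le\frac52(r-h).$$

Fix a benchmark solution of cost $C$ that opens $O$ and connects each client $i$, located at $u_i$, to a set $O_i$. For $\beta>0$, define
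$$\Phi=\sum_{v\in O}c(v)\ln\frac{1/2+\beta}{\hat y_v+\beta}+\sum_i\sum_{v\in O_i}d(u_i,v)\ln\frac{1/2+\beta}{x_{iv}+\beta}.$$
This potential starts at $C\ln(1+\frac1{2\beta})$, never increases, and stays non-negative. While client $i$ is processed, it falls at rate at least
$$\sum_{v\in O_i'}\frac{x_v+p_v}{x_v+\beta}\ge\sum_{v\in O_i'}\min\{1,p_v/\beta\}.$$
For $\mathsf{dynamic}_t$, take $\beta=1/k$, so that each term is at least $(r-h)/|O_i'|$. For $\mathsf{opt}_t$, take $\beta=1/n$, so that each term equals 1. In both cases the rate is at least $r-h$. Integrating and doubling proves the theorem. $\square$

## B Lower Bounds

**Stretch below 3.** A standard example rules out $\gamma<3$ at bounded loss, even offline. Take $2N$ sites of cost 1 and mass $1/(2N)$. For each set $I$ of $N$ sites, add a vertex $u_I$ of mass zero and cost $N+1$, at distance 1 from $I$ and 3 from the other sites. All remaining distances are 2. Serving every ball $B(u_I,1)$ requires opening some added vertex or more than $N$ sites, while the fractional opening cost is 1.

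**Lossless rounding.** The next result shows that Theorem 4 is tight, even on the line and with arbitrary stretch.

**Theorem 12.** *Let $\gamma\ge1$ and $0<\varepsilon<1/2$. Suppose that a lossless online algorithm for fixed masses surely opens at least $G(y(B^t(u,R)))$ vertices in $B^t(u,\gamma R)$, for every ball, where $\liminf_{M\to\infty}G(M)/M\ge1-\varepsilon$. Then for every integer $m\ge1$ and $Y\sim\mathrm{Bin}(2m,1/2)$,*
$$\mathbb E(G(m)-Y)^+\le2\varepsilon m.\tag{1}$$
*Consequently, $G(M)=M-o(M)$ is impossible. Moreover, for small enough $\varepsilon$ and all integers $m\in[\ln(1/\varepsilon),\varepsilon^{-1/2}]$,*
$$G(m)\le m-\tfrac16\sqrt{m\ln(1/\varepsilon)}+2.\tag{2}$$

*Proof.* Put $p=1/2-\varepsilon$. Choose $T$ with $G((T+i)/2)\ge pT+2m$ for $0\le i<2m$. Draw $J_1,\dots,J_{2m}$ independently and uniformly from $\{1,\dots,T\}$.

First reveal the origin of the real line, with mass zero. Phase $i\le2m$ reveals points $j=1,\dots,J_i$, each of mass $1/2$, and its last point is called *kept*. Point $j$ lies at $(2\gamma)^e$, where $e$ is the $2m$-digit number in base $T+1$ with digits
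$$(T+1-J_1,\ \dots,\ T+1-J_{i-1},\ T+1-j,\ 0,\dots,0).$$
Thus the points of a phase move leftward. They lie to the right of all earlier kept points and to the left of all other points of earlier phases. If a ball around the origin has one of the points on its boundary, stretching it by $\gamma$ adds no points.

A lossless algorithm almost surely opens a vertex only on its arrival, since its marginal cannot increase later. Condition on the algorithm's coins and on $J_1,\dots,J_{i-1}$, and imagine that phase $i$ runs to $j=T$. The ball around the origin through its first point contains just the origin, these $T$ points and the $i-1$ earlier kept points. So at least $pT$ of the $T$ points are opened on arrival.

Let $Z_i$ indicate that the $i$-th kept point is open. We have shown that, under this conditioning, $Z_i=1$ with probability at least $p$. Thinning with independent coins gives i.i.d. Bernoulli$(p)$ variables $Z_i'\le Z_i$.

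At the end, the origin and the kept points form a ball of mass $m$, and the origin is closed. So $\sum_iZ_i\ge G(m)$. Losslessness gives $\mathbb EZ_i=1/2$, and therefore
$$\mathbb E\Big(G(m)-\sum_iZ_i'\Big)^+\le\mathbb E\sum_i(Z_i-Z_i')=2\varepsilon m.$$
Since $Y$ stochastically dominates $\sum_iZ'_i$, this proves (1). If $G(M)=M-o(M)$, then (1) holds for all small $\varepsilon$. This forces $G(m)\le0$ for all $m$, a contradiction.

For (2), we use the bound $\Pr[Y\le m-x]\ge\frac1{15}e^{-8x^2/m}$ for integers $0\le x\le m/4$ (Matoušek and Vondrák, 2008, Proposition 7.3.2). Take $x=\lfloor\frac16\sqrt{m\ln(1/\varepsilon)}\rfloor$. If $G(m)\ge m-x+1$, then (1) gives $\varepsilon^{2/9}/15\le2\varepsilon^{1/2}$, which fails for small $\varepsilon$. $\square$

Taking $m=\lceil\ln(1/\varepsilon)\rceil$ in (2) shows that $K=\Omega(\sqrt{\log(1/\varepsilon)})$ is necessary in Theorem 4.

**Cost-oblivious rounding.** Finally, Theorem 3 does not extend to growing masses.

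**Theorem 13.** *Fix $\gamma\ge1$. For growing masses, a $\gamma$-proportional online algorithm with $\Pr[v\in F_t]\le\alpha y^t_v$ on all inputs with at most $n$ vertices has $\alpha=\Omega(\log\log n)$. This holds even if the metric is known in advance.*

*Proof.* The vertices are the $b^b$ leaves of a complete $b$-ary tree of height $b$, where $b$ is the largest integer with $b^b\le n$. Two distinct leaves whose lowest common ancestor has height $i$ are at distance $(2\gamma)^i$. Initially every leaf is *live*, with mass $1/b$.

At the start of round $i=1,\dots,b$, each node $x$ of height $i$ has $b$ live leaves, one under each child. Let $Z_x$ count those that are open at this moment. The other leaves under $x$ have mass 1, so proportionality forces $Z_x\ge1$. In round $i<b$, each such node independently keeps one uniformly random live leaf. Its other live leaves are raised to mass 1 and cease to be live. This input does not depend on the algorithm's coins.

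For a uniformly random node $x$ of height $i$, put $z_i=\mathbb EZ_x$ and $\phi_i=\mathbb E[Z_x^2]/b$. Then $0\le\phi_i\le z_i\le\alpha$.

Now take a uniformly random node $x$ of height $i+1$. For its children $w$, let $p_w=Z_w/b$, and define
$$\sigma=\sum_wp_w,\qquad Q_i=\sum_wp_w^2-\sigma^2/b\ \ge0 .$$
Then $\mathbb E\sigma=z_i$ and $\mathbb E\sum_wp_w^2=\phi_i$. Let $I$ count the leaves kept by these children that were already open at the start of round $i$. Given the history up to that moment, $I$ is a sum of independent Bernoulli$(p_w)$ variables. Since $Z_x\ge\max\{I,1\}$,
$$z_{i+1}-z_i=\mathbb E[Z_x-I]\ge\Pr[I=0].\tag{3}$$
Also $Z_x^2\le I^2+2b(Z_x-I)$ and $\mathbb E[I^2]\le\mathbb E[\sigma^2]+\alpha$. Hence
$$\mathbb EQ_i\le\phi_i-\phi_{i+1}+\alpha/b+2(z_{i+1}-z_i),$$
and summing gives $\sum_{i<b}\mathbb EQ_i\le4\alpha$.

We may assume $128\alpha^2\le b$, as otherwise we are done. Then $\sigma\le4\alpha$ and $\max_wp_w>1/2$ together imply $Q_i\ge1/8$. By Markov's inequality, with probability at least $3/4-8\,\mathbb EQ_i$ we have both $\sigma\le4\alpha$ and $\max_wp_w\le1/2$. In that case $\prod_w(1-p_w)\ge4^{-\sigma}\ge4^{-4\alpha}$. Summing (3) over $i<b$ gives
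$$\alpha\ge4^{-4\alpha}\left(\tfrac34(b-1)-32\alpha\right).$$
Therefore $\alpha=\Omega(\log b)=\Omega(\log\log n)$. $\square$

## C Polynomial-Time Implementation

Each step makes polynomially many selections, and each selection splits at most one scenario. Tokens split none.

For sampling, suppose that $\Pr[A_v]$ must rise from $p$ to $p'>p$, with $n$ vertices present. For each scenario $\omega\notin A_v$, we choose the amount $\xi_\omega\in[0,\Pr\omega]$ to add to $A_v$. We preserve $q$-wise independence by requiring
$$\sum_{\omega\in(\bigcap_{w\in I}A_w)\setminus A_v}\xi_\omega=(p'-p)\prod_{w\in I}\Pr[A_w]$$
for every set $I$ of at most $q-1$ other vertices. These are at most $n^{q-1}$ equations, and $\xi_\omega=\frac{p'-p}{1-p}\Pr\omega$ satisfies them. A basic feasible solution therefore exists, and it splits at most $n^{q-1}$ scenarios.

After $t$ steps there are thus $t^{O(q)}$ scenarios. The constraint matrices have entries 0 and 1, so for rational input each step multiplies the common denominator of the probabilities by an integer with polynomially many bits. For fixed $q$, both rounding algorithms run in polynomial time.
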